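\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}

\title{Target-Oblivious Lists of Pairings for Tracking with Collinear Cameras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Tracking a target by triangulation takes two cameras, and the accuracy depends on which two are used. In the \emph{Focus of Attention} problem \cite{ikst} there are $2n$ cameras on a line and $n$ targets in the plane above it, and each target must receive two cameras of its own. We consider two objectives. MINSUMOFRATIOS minimizes the sum of the \emph{aspect ratios}, where a target's ratio is its depth (its distance from the line) divided by the distance between its cameras. MAXSUMOFANGLES maximizes the sum of the \emph{tracking angles}, the angles that the camera pairs subtend at their targets. The second problem is usually posed for targets that we call \emph{distant}: they do not lie inside the circle whose diameter joins the two extreme cameras, so no tracking angle exceeds $90^\circ$.

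A solution consists of a pairing of the cameras and an association of the pairs with the targets. The association is a bipartite matching and can be recomputed whenever the targets move. The pairing is something one would like to prepare in advance, for instance because partners have to be calibrated against each other. The approximation scheme of Gibson, Kanade, Krohn and Varadarajan \cite{gkkv} for MAXSUMOFANGLES does this as a by-product. It writes down $n^{O(\log^2(n/\eps)/\eps^4)}$ pairings \emph{without looking at the targets}, and for every set of distant targets one of them is within a factor $1-\eps$ of the optimum. We ask how long such a list has to be.

\medskip\noindent
INPUT: A set $C$ of $2n$ distinct collinear cameras and a guarantee $\rho$.\\
FEASIBLE SOLUTION: A list of pairings of $C$ such that, for every set $T$ of $n$ targets, some listed pairing achieves, with its best association, at least $\rho$ times the optimum (for angles) or at most $\rho$ times the optimum (for ratios).\\
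GOAL: Make the list as short as possible.

\medskip
We write $N_{\rm angle}(n,\rho)$ and $N_{\rm ratio}(n,\rho)$ for the length of a shortest list, in the worst case over $C$. We write $N_{\rm dist}(n,\rho)$ for the version of $N_{\rm angle}$ in which all targets are distant.

\paragraph{Related Work.}
Isler et al.\ \cite{ikst} gave a $2$-approximation for MINSUMOFRATIOS, and Gfeller et al.\ \cite{gmsvw} gave one for MAXSUMOFANGLES with distant targets. Both factors can be attained with a list of length one. Both papers also give approximation schemes for equally spaced cameras. Gibson et al.\ \cite{gkkv} obtained quasi-polynomial schemes for arbitrary spacing. Their list for angles is the shortest we know of for a guarantee close to $1$, while their scheme for ratios consults the targets during its recursion. Goossens et al.\ \cite{gpsw} later proved that MINSUMOFRATIOS is strongly NP-hard and has a PTAS when the targets are given. We know of no earlier lower bounds on the length of a list.

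Our lists are \emph{portfolios} in the sense of Gupta, Moondra and Singh \cite{gms}, who study small sets of solutions that approximate every norm in a class. As they note, the work of Chakrabarty and Swamy \cite{cs} gives $(1+\eps)$-approximate portfolios of polynomial size for ordered norms, over any feasible set. An ordered norm puts its largest weights on the largest coordinates. The sum of ratios does the opposite, putting the largest depths on the smallest reciprocal baselines, and we shall see that the polynomial bound then fails. Robust matchings \cite{hr,mss} are also related: there one matching, possibly random, must be good for every bound on the number of edges used.

\paragraph{Our Contribution and Techniques.}
The three versions of the question have three different answers.
\begin{enumerate}
\item For angles with distant targets, the length need not depend on $n$. For small $\eps$, a list of $2^{O(\eps^{-1}\log^4(1/\eps))}$ pairings gives the guarantee $1-\eps$, and $2^{\Omega(1/\eps)}$ pairings can be necessary once $n\ge1/\eps$ (Theorem~\ref{thm:dist}).
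\item For angles with arbitrary targets there is a threshold at $3/4$. We have $N_{\rm angle}(n,\rho)=O(1)$ for fixed $\rho<3/4$, and $N_{\rm angle}(n,\rho)=\Theta(\log\log n)$ for fixed $3/4<\rho<1$ (Theorem~\ref{thm:angle}).
\item For ratios, one pairing gives the factor $2$, but $N_{\rm ratio}(n,\rho)=n^{\Theta(\log n)}$ for every fixed $1<\rho<2$ (Theorem~\ref{thm:ratio}).
\end{enumerate}
These bounds concern the number of pairings and not running time, and the lower bounds need no complexity assumption. We do not settle the value $\rho=3/4$ itself.

The first result refines the buckets and the ``sensitive'' targets of \cite{gkkv}. We show that permuting the cameras of an optimal solution within suitable buckets causes only a second-order loss, so the buckets can be much coarser. For the second result we divide the cameras into $O(\log n)$ windows. Whatever the targets are, all but a constant number of the windows that matter are well served by a default pairing determined by the cameras. Covering the exceptions takes a list whose length is logarithmic in the number of windows. For the third result we follow, from the outside in, the number of pairs that use up two far-out cameras. This number can grow by a constant factor at only $O(\log n)$ places, and a list must anticipate where they are.

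\paragraph{Organization of the paper.}
Section~\ref{sec:pre} fixes notation and collects tools. Sections~\ref{sec:dist}, \ref{sec:angle} and \ref{sec:ratio} prove the three results, and each can be read without the other two. The proof of one lemma is in the appendix.

\section{Preliminaries and Notation}\label{sec:pre}

Take the camera line as the horizontal axis, with the origin $M$ midway between the two middle cameras. The \emph{left} cameras are at $-p_1<\dots<-p_n<0$ and the \emph{right} cameras are at $q_1>\dots>q_n>0$. The subscript of a camera is its \emph{rank}, and $p_i$ or $q_j$ is its \emph{distance}. The pair $(i,j)$ consists of the left camera of rank $i$ and the right camera of rank $j$. Its \emph{length} is $p_i+q_j$, and it \emph{dominates} $(i',j')$ if $i\le i'$ and $j\le j'$. A dominating pair is at least as good for every target under both objectives.

A pairing with a pair of two left cameras also has a pair of two right cameras. Exchanging partners replaces these by two left--right pairs whose baselines contain the old ones \cite{gmsvw}. We therefore use only left--right pairs, in optimal solutions and in lists.

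For a target $t=(x,y)$ put $\kappa_t(z)=y/((z-x)^2+y^2)$. Its tracking angle with $(i,j)$ is $\int_{-p_i}^{q_j}\kappa_t(z)\,dz$. The point $M$ splits this angle into a \emph{left half} and a \emph{right half}, not necessarily equal. When maximizing angles we may \emph{discard} targets, since they can be given the unused pairs at the end. We write $\OPT$ for the optimal value.

Given $k$ left and $k$ right cameras, each side ordered by rank, the \emph{nested} pairing joins the $i$th left camera to the $i$th right camera. The \emph{shift} pairing joins it to the $(k+1-i)$th. The following property is immediate.
\begin{quote}
(S) The first $\alpha$ left cameras and the first $\beta$ right cameras occupy $\min\{k,\alpha+\beta\}$ different pairs of the shift pairing.
\end{quote}
We use two known lemmas.

\begin{lemma}[\cite{ikst}]\label{lem:sort}
For a fixed pairing, the sum of ratios is minimized by giving the $k$th longest pair to the $k$th deepest target, for every $k$.
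\end{lemma}

A pair of length at least $b$ contains a camera of distance at least $b/2$. So (S) and Lemma~\ref{lem:sort} show that the shift pairing is a $2$-approximation for all targets, that is, $N_{\rm ratio}(n,2)=1$.

\begin{lemma}[{\cite[Lemma 2]{gkkv}}]\label{lem:gkkv}
Let $0<\eps<1/2$, and let a segment $xy$ subtend the angle $\theta$ at a point $t$ off its line. If $z,z'$ lie on the segment and both $xz$ and $z'y$ subtend $\eps\theta$ at $t$, then $|xz'|\le|xz|/\eps^2$.
\end{lemma}

In the upper bounds, $\eps$ is sufficiently small and $E=1/\eps$ is an integer. It is enough to prove them with errors $O(\eps)$. We round counts as follows.

\begin{lemma}\label{lem:round}
For all integers $r\ge0$ and $K\ge1$ there is a set $V(r,K)$ of at most $2K/\eps+1$ nonnegative integers with the following property. For any nonnegative integers $\mu_1,\dots,\mu_K$ of sum at most $r$, there are $\nu_1,\dots,\nu_K\in V(r,K)$ of sum at most $r$ such that $\nu_c\ge(1-\eps)\mu_c$, and $\nu_c=0$ whenever $\mu_c=0$.
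\end{lemma}
\begin{proof}
Let $g=\lfloor\eps r/K\rfloor$. If $g=0$, take $V=\{0,\dots,r\}$ and $\nu=\mu$. Otherwise let $V$ consist of the multiples of $g$ in $[0,r]$, and round each $(1-\eps)\mu_c$ up to a multiple of $g$. The sum is at most $(1-\eps)r+Kg\le r$.
\end{proof}

Our lower bounds use degenerate instances. Cameras may coincide, targets may coincide or lie on the line away from the cameras, and there may be fewer than $n$ targets. This is harmless, because each construction has finitely many target sets and the failure of a pairing on a target set is a strict inequality. All failures survive when we perturb the points slightly and add dummy targets, very far away for angles and very close to the line for ratios.

\section{Maximizing the Sum of Angles: Distant Targets}\label{sec:dist}

We begin with a change of coordinates. The M\"obius map $w(z)=\frac{q_1(p_1+z)}{p_1(q_1-z)}$ preserves the upper half-plane and sends $-p_1,M,q_1$ to $0,1,\infty$. It preserves tracking angles, because the angle subtended by an interval is $\pi$ times its harmonic measure. The image of a distant target $t$ sees the positive axis at an angle of at most $\pi/2$, so it has the form $(-x,y)$ with $x\ge0$.

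Give a left camera the coordinate $u=w\in[0,1)$ and a right camera the coordinate $v=1/w\in[0,1)$. Both increase with rank, and reflecting the instance exchanges them. The two halves of the tracking angle are $a_t(u)=\int_u^1f_t$ and $b_t(v)=\int_v^1g_t$, where
\[
f_t(s)=\frac{y}{(s+x)^2+y^2},\qquad g_t(s)=\frac{y}{(1+xs)^2+y^2s^2}.
\]
Put $m_t=f_t(1)=g_t(1)$. Since $f_t(s)$ decreases and $s^2f_t(s)$ increases, for $0<u<1$ we have
\begin{equation}\label{eq:ab}
m_t(1-u)\le a_t(u)\le m_t\frac{1-u}{u},\qquad u(1-u)f_t(u)\le a_t(u).
\end{equation}
Let $\xi=\ln\frac{u}{1-u}$, so that $du=u(1-u)\,d\xi$. Then $\ln a_t(u)$, $\ln(1-u)$ and $\ln(u(1-u))$ are $1$-Lipschitz functions of $\xi$. The same statements hold on the right.

Call a camera \emph{outer} if its coordinate is below $\eps^2$, \emph{inner} if it is above $1-\eps^2$, and \emph{regular} otherwise. A regular camera has $|\xi|\le L$, where $L=2\ln(1/\eps)$. The next lemma is proved in the appendix.

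\begin{lemma}\label{lem:buckets}
There is a partition of the regular cameras of each side into $O(L^2/\eps)$ buckets, on each of which $\xi$ varies by at most $1$, and a set $\mathcal A$ of $O(L^3/\eps)$ pairs of a left and a right bucket. Both depend only on $C$ and $\eps$, and every optimal solution for distant targets satisfies the following.
\begin{enumerate}
\item[(a)] The targets that have two regular cameras whose buckets do not form a pair in $\mathcal A$ have total angle $O(\eps)\OPT$.
\item[(b)] Any permutation of the regular cameras of one side within their buckets decreases the sum of the halves on that side by at most $O(\eps)\OPT$.
\end{enumerate}
\end{lemma}

\paragraph{The List.}
On each side, add one bucket for the outer cameras and one for the inner cameras. We distribute the cameras among $K=O(L^3/\eps)$ \emph{classes}. Three classes are special, and are named left-sensitive, right-sensitive and central. There is also an \emph{ordinary} class $(B,B')$ for each pair of opposite buckets that belongs to $\mathcal A$ or includes an outer or inner bucket.

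A \emph{table} gives a number $\nu(B,c)\in V(|B|,K)$ for each bucket $B$ and class $c$. We require that $\sum_c\nu(B,c)\le|B|$, and that an ordinary class has nonzero entries only in its own two buckets. Each table produces one pairing of the list.
\begin{enumerate}
\item Hand out the cameras of each bucket $B$ in order of rank, $\nu(B,c)$ of them to class $c$. The left-sensitive class is served first in the left outer bucket, the right-sensitive class in the right outer bucket, and the central class in both inner buckets. The order of the classes is otherwise fixed arbitrarily.
\item In each class, pair the $i$th left camera with the $i$th right camera for as long as both exist.
\item Pair the remaining cameras arbitrarily.
\end{enumerate}

\paragraph{Length of the List.}
A table has $O(L^3/\eps)$ entries that may be nonzero, and each has $\eps^{-O(1)}$ possible values. The list therefore has length $2^{O(L^4/\eps)}$.

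\paragraph{Approximation Factor.}
Fix distant targets and an optimal solution. Consider a target $t$ with cameras $u,v$ and angle $\theta_t$. Call it \emph{left-sensitive} if $u$ is outer and $a_t(u)-a_t(\eps^2)>\eps\theta_t$. In that case apply Lemma~\ref{lem:gkkv} to the segment $[u,1/v]$ of the $w$-plane, passing to the limit if $v=0$. We have $z<\eps^2$, so $z'\le u+(\eps^2-u)/\eps^2\le1$, and hence $b_t(v)\le\eps\theta_t$. \emph{Right-sensitive} targets are defined symmetrically. No target is both, since its halves add up to $\theta_t$.

Call $t$ \emph{central} if $u,v>1-\eps$. Put every other target in the ordinary class of its two buckets, and discard it if there is no such class. By Lemma~\ref{lem:buckets}(a) this costs $O(\eps)\OPT$.

Let $\mu(B,c)$ count the targets of class $c$ with a camera in $B$, and obtain a table $\nu$ by applying Lemma~\ref{lem:round} to each bucket. For each $(B,c)$, select $\min\{\mu(B,c),\nu(B,c)\}$ of these targets uniformly at random. Keep a target if it is selected on both sides, which happens with probability at least $1-2\eps$. Fix an outcome in which the targets not kept have total angle at most $2\eps\OPT$, and discard them. In the pairing produced by $\nu$, each class has at least as many pairs as kept targets. We associate them as follows.

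\emph{Sensitive classes.} The left-sensitive targets take the first pairs of their class, in the order of their old left ranks. No left half decreases. We write off their right halves, which total at most $\eps\OPT$. The right-sensitive targets are treated symmetrically.

\emph{Ordinary classes.} Each target takes any unused pair of its class, so both its cameras stay in their buckets. A half with an outer camera loses at most $\eps\theta_t$, because $t$ is not sensitive. If $u$ is inner, then $v\le1-\eps$, and \eqref{eq:ab} gives $a_t(u)\le2\eps^2m_t\le2\eps\,b_t(v)$. So we can write off the halves with an inner camera.

\emph{The central class.} First give each target a provisional left camera and a provisional right camera of this class, from its old buckets and without repetition. The two need not be partners. In the inner buckets we preserve the order of ranks and use the first cameras, so no half there decreases.

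At this stage every regular half that has been neither discarded nor written off has moved within its bucket, and no two have moved to the same camera. Extend these moves to a permutation of each bucket and apply Lemma~\ref{lem:buckets}(b). The halves added in the extension had total value $O(\eps)\OPT$, and a move within a bucket increases a half by a factor of at most $e$. Removing them again therefore costs $O(\eps)\OPT$. So the total value, counting the provisional cameras, is at least $(1-O(\eps))\OPT$.

It remains to give real pairs to the central targets. Each camera of their class shares a bucket with a camera of coordinate above $1-\eps$, so its own coordinate exceeds $1-3\eps$. Give the nested pairs of the class to the targets in order of decreasing $m_t$. By the rearrangement inequality, neither $\sum m_t(1-u)$ nor $\sum m_t(1-v)$ is smaller than it was with the provisional cameras. By \eqref{eq:ab}, we retain at least $1-3\eps$ times the provisional value.

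\paragraph{Lower Bound.}
For $p,q\in[1,2]$ put $r=(p+q)/2$ and
\[
t(p,q)=\Bigl(\tfrac{q-p}{2},\ \tfrac52+\sqrt{\tfrac{25}{4}-r^2}\Bigr).
\]
The height $y$ of this target lies in $[4,5]$ and satisfies $r^2+y^2=5y$. Hence $\kappa_t\ge1/5$ exactly on $[-p,q]$. For $1\le|z|\le2$ the horizontal distance from $z$ to $t$ lies in $[\frac12,\frac52]$, so $|\kappa_t'(z)|\ge4/(31.25)^2>1/250$. For cameras at distances $p',q'\in[1,2]$, the tracking angle minus $(p'+q')/5$ equals $\int_{-p'}^{q'}(\kappa_t-\frac15)$. This is largest at $(p',q')=(p,q)$, and elsewhere falls short by at least $((p-p')^2+(q-q')^2)/500$.

Let $n\ge1/\eps$, let $k$ be the largest even integer with $k^2\le1/(8000\eps)$, and put $g=\lfloor2n/k^2\rfloor$. Then $n\le gk^2$. For a string $\sigma$ of $k^2/4$ bits, form a $k\times k$ matrix $\mu_\sigma$ whose $2\times2$ blocks are $\left(\begin{smallmatrix}g&0\\0&g\end{smallmatrix}\right)$ or $\left(\begin{smallmatrix}0&g\\g&0\end{smallmatrix}\right)$ according to the bits. Add $n-gk^2/2$ to its first entry. For all $i,j$, create $\mu_\sigma(i,j)$ copies of the target $t(1+\frac ik,1+\frac jk)$, each with a left camera at distance $1+\frac ik$ and a right camera at distance $1+\frac jk$. The row and column sums do not depend on $\sigma$, so neither do the cameras. All targets are strictly outside the circle on the extreme cameras.

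All pairings have the same total length, so the pairing described by $\mu_\sigma$ is optimal for these targets. Also $\OPT\le n$, since $\kappa_t\le1/4$. A pairing with count matrix $\nu$ gives a wrong pair of positions to at least $\|\mu_\sigma-\nu\|_1/2$ targets, and each of them falls short by at least $1/(500k^2)$. If it is $(1-\eps)$-optimal, then $\|\mu_\sigma-\nu\|_1\le1000\eps gk^4$. Changing one bit changes $\mu_\sigma$ by $4g$ in this norm. So two strings served by one pairing differ in at most $500\eps k^4\le k^2/16$ places, a quarter of their length. By Hoeffding's inequality, a pairing serves at most an $e^{-k^2/32}$ fraction of the strings.

\begin{theorem}\label{thm:dist}
For all sufficiently small $\eps>0$, we have $N_{\rm dist}(n,1-\eps)\le2^{O(\eps^{-1}\log^4(1/\eps))}$ for every $n$, and $N_{\rm dist}(n,1-\eps)\ge2^{\Omega(1/\eps)}$ for every $n\ge1/\eps$.
\end{theorem}

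\section{Maximizing the Sum of Angles: Arbitrary Targets}\label{sec:angle}

The targets may now lie anywhere above the line, and we return to the original coordinates. Put $\Gamma=4E$. For an \emph{offset} $o\in\{1,\dots,E\}$, the \emph{cuts} $\Gamma^o,\Gamma^{o+E},\Gamma^{o+2E},\dots$ divide the ranks $1,\dots,n$ into $O(\log n)$ intervals $(r,r']$. A \emph{window} consists of the left and right cameras whose ranks lie in one interval. The following lemma uses shifting in the manner of \cite{hm} and grouping in the manner of \cite{fl}.

\begin{lemma}\label{lem:windows}
There is a number $Q=Q(\eps)$, and for each window a family of $Q$ pairings of it, called its patterns, such that the following hold.
\begin{enumerate}
\item[(a)] For every target set, there are an offset and a partial solution of value at least $(1-3\eps)\OPT$ in which each pair lies in one window $(r,r']$ and has both ranks above $2r$.
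\item[(b)] For every partial solution within a window $(r,r']$ that uses only ranks above $2r$, some pattern achieves at least $1-\eps$ times its value on the same targets.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Start from an optimal solution. A target whose pair $(i,j)$ has $j>(i+1)E$ seizes, in place of $j$, a uniformly random right camera of rank in $(iE,(i+1)E]$. Treat the case $i>(j+1)E$ symmetrically, and discard the original owner of each seized camera. No camera is seized twice, and a target is discarded with probability at most $2\eps$. Every survivor has a pair that dominates its old one and whose ranks $i'\le j'$, in increasing order, satisfy $j'\le2Ei'$.

Now discard a pair if some cut lies in $[i'/2,j')$. This interval contains at most one power of $\Gamma$, so a random offset discards the pair with probability at most $\eps$. For a surviving pair and any cut $r$, either $j'\le r$ or $i'>2r$.

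(b) The first window has at most $\Gamma^E$ ranks, and we take all its pairings. Split each side of any other window into consecutive buckets $B_1,B_2,\dots$ of $r$ ranks, the last possibly shorter. There are at most $K=\Gamma^E$ buckets, and $B_1$ is unused. Let $\mu(i,j)$ count the pairs between the left $B_i$ and the right $B_j$. Apply Lemma~\ref{lem:round} to each row and to each column, and let $\nu(i,j)$ be the smaller of the two results. Form $\nu(i,j)$ pairs between the left $B_{i-1}$ and the right $B_{j-1}$, and complete the pairing arbitrarily. These pairs dominate all those counted by $\mu(i,j)$, and we give them to the most valuable of the corresponding targets. The number of possible matrices $\nu$ depends only on $\eps$. Repeating patterns makes their number exactly $Q$.
\end{proof}

Any pairing of a window retains at least half the value of a partial solution in it. Indeed, we can let all targets keep their left cameras, or let all keep their right cameras. For some windows one fixed pairing retains almost everything. Call $(r,r']$ \emph{flat} if $p_{r'}\ge(1-\eps^2)p_{r+1}$ or $q_{r'}\ge(1-\eps^2)q_{r+1}$.

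\begin{lemma}\label{lem:flat}
The shift pairing of a flat window achieves at least $1-\eps$ times the value of any partial solution in that window.
\end{lemma}
\begin{proof}
Suppose $p_{r'}\ge(1-\eps^2)p_{r+1}$, and let $t$ have the pair $(i,j)$ and the angle $\theta$. At least one of $[-p_i,-p_{r'}]$ and $[q_{r'},q_j]$ subtends at most $\eps\theta$ at $t$. Otherwise Lemma~\ref{lem:gkkv}, applied to $[-p_i,q_j]$, would be contradicted by $|xz|<p_i-p_{r'}\le\eps^2p_i$ and $|xz'|>p_i$.

The targets for which the right interval subtends at most $\eps\theta$ receive the first left cameras of the window, in their old order. The others receive the first right cameras, in their old order. By (S) these cameras lie in different pairs, and each target retains at least $(1-\eps)\theta$.
\end{proof}

Fix an offset, and let $W_1,\dots,W_m$ be the windows that are not flat, in order of rank. Let $k_a$ be the first rank in $W_a$. Call a target \emph{$a$-far} if its angle with the pair $(k_a,k_a)$ is at most $\pi/2$, and \emph{$a$-near} otherwise. Put $D=\lceil2\eps^{-2}\ln(1/\eps)\rceil$.

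\begin{lemma}\label{lem:nested}
For each $a\le m$ there is a set $F_a\subseteq\{1,\dots,m\}$, independent of the targets, that consists of the indices in $[a-2,a+D]$ and at most one more, and has the following property. If $b>a$ and $b\notin F_a$, then the nested pairing of $W_b$ achieves at least $1-O(\eps)$ times the value of any partial solution in $W_b$ whose targets are $a$-far.
\end{lemma}
\begin{proof}
By symmetry assume $h=p_{k_a}\le q_{k_a}$. An $a$-far target is not inside the circle with diameter $[-p_{k_a},q_{k_a}]$, so it is at distance at least $h$ from $M$. Hence $\kappa_t(z)=(1\pm3\eps)\kappa_t(0)$ for $|z|\le\eps h$.

Across a window that is not flat, the left distances shrink to less than $1-\eps^2$ times their initial value. So for $b>a+D$ all left cameras of $W_b$ have distance at most $\eps^2h$. At most one of these windows has a right camera of distance above $\eps h$ and another of distance at most $\eps h$. Its index is the extra element of $F_a$. Each of the others falls under one of two cases.

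If all right distances exceed $\eps h$, then every left half is $O(\eps)$ times the corresponding right half, and the targets simply keep their right cameras. If all right distances are at most $\eps h$, then the angle of $t$ with $(i,j)$ is $(1\pm3\eps)\kappa_t(0)(p_i+q_j)$. We assign the nested pairs in order of decreasing $\kappa_t(0)$ and apply the rearrangement inequality on each side.
\end{proof}

We also set $F_{m+1}=\{m-1,m\}\cap\{1,\dots,m\}$.

\paragraph{The Lists.}
We build two lists for each offset, and then take their unions over the $E$ offsets. In both lists every flat window always has its shift pairing.

The \emph{first list} consists of $N$ independent random pairings. In each of them, every $W_b$ independently draws a uniformly random pattern with probability $\eps$, and otherwise gets the nested pairing. A \emph{request} is an index $a\le m+1$ together with a pattern for each window indexed by $F_a$. A member of the list \emph{meets} the request if it drew these patterns. We want the following property.
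\begin{quote}
(R) Every request is met. Moreover, for each $b\notin F_a$, at most a $4\eps$ fraction of the members that meet it drew a pattern for $W_b$.
\end{quote}

For the \emph{second list}, color $1,\dots,m$ so that the elements of each $F_a$ have different colors. For every map from colors to $\{1,\dots,Q\}$, include the pairing in which each $W_b$ has the pattern whose number is assigned to its color. Include also the pairing in which every $W_b$ is nested. This list meets every request too.

\paragraph{Length of the Lists.}
The first bound is the usual random argument for $k$-independent families \cite{ks}. A member meets a given request with probability $\eta\ge(\eps/Q)^{D+4}$. Consider the event that fewer than $\eta N/2$ members meet it, and for each $b\notin F_a$ the event that more than $2\eps\eta N$ members meet it and draw a pattern for $W_b$. By Chernoff bounds each event has probability at most $e^{-\eps\eta N/8}$. Over all requests there are at most $(m+1)^2Q^{D+4}$ events. So (R) holds with positive probability for some $N=O_\eps(\log(m+2))=O_\eps(\log\log n)$, and we fix such an outcome.

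For the second list, join two indices if they lie in a common $F_a$. One of them lies in $[a-2,a+D]$, and we direct the edge away from it. An index lies in at most $D+3$ such intervals, so all outdegrees are at most $(D+3)^2$. Every subgraph then has a vertex of degree at most $2(D+3)^2$, so $2(D+3)^2+1$ colors suffice. The second list has length $O_\eps(1)$.

\paragraph{Approximation Factor.}
Given the targets, take the offset and partial solution of Lemma~\ref{lem:windows}(a). The flat windows are handled by Lemma~\ref{lem:flat}. Let $a$ be the first index with $k_a>\OPT$, or $a=m+1$ if there is none.

We discard the targets of $W_1,\dots,W_{a-3}$. If these windows exist, their ranks are at most $r=k_{a-2}-1$, and $\Gamma^Er<k_{a-1}\le\OPT$. So their total value is at most $\pi r\le\eps\OPT$.

Next, if $a<m$, we set aside the $a$-near targets of the windows $W_b$ with $b>a$. There are at most $k_a-1$ of them, since otherwise the pairs $(1,1),\dots,(k_a,k_a)$ would give a value above $k_a>\OPT$. If there are any, then $k_a>1$ and $W_a$ has $(\Gamma^E-1)(k_a-1)$ pairs. After all other targets have been placed, they take over the least valuable pairs of $W_a$, at a cost of at most $\eps\OPT$. These pairs dominate their old ones.

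Let $U$ be the remaining value in the windows indexed by $F_a$. Let $U'$ be the remaining value in the windows $W_b$ with $b>a$ and $b\notin F_a$. Lemma~\ref{lem:windows}(b) supplies a request whose patterns retain $(1-\eps)U$. By (R) and Lemma~\ref{lem:nested}, a random member of the first list that meets this request also retains $(1-O(\eps))U'$ in expectation. The first list therefore has the guarantee $1-O(\eps)$.

In the second list, a member that meets the request retains $(1-\eps)U+U'/2$. The nested member retains $U/2+(1-O(\eps))U'$. The better of the two gives the guarantee $3/4-O(\eps)$.

\paragraph{Lower Bound.}
Let $\rho=3/4+\delta$, and let $R$ be an integer that is large in terms of $\delta$. Let $S=\Omega_\delta(\log n)$ be the largest integer with $4R^{2S}\le n$. For $1\le i\le S$, \emph{group} $i$ has $n_i=R^{2i}$ cameras on each side, at distance $r_i=R^{-i}$. The other cameras, at least $n/2$ per side, are at $M$. For a pairing $P$, let $x_i(P)\,n_i$ be the number of pairs with both cameras in group $i$.

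For $i<j$ we form a target set with two kinds of targets. There are $n_i$ \emph{low} targets at each of the points $(\pm r_i/2,0)$. There are $n_j$ \emph{high} targets at $(0,Y)$, where $Y=r_jn_j/(\pi n_i)$. Pairing group $i$ with cameras at $M$ gives every low target the angle $\pi$. Pairing group $j$ with itself gives every high target the angle $2\arctan(\pi n_i/n_j)$. Thus $\OPT\ge(4-O(1/R))\pi n_i$.

Now consider any $P$. A low target has a nonzero angle only if it uses a camera from groups $1,\dots,i$. At most $(2-x_i+O(1/R))n_i$ pairs contain such a camera. The angle of a high target is at most the length of its pair divided by $Y$. Any $n_j$ pairs contain at most $(1+x_j)n_j$ cameras of group $j$, and the distances of their other cameras add up to at most
\[
2\sum_{l<j}r_ln_l+2n_jr_j/R=O(r_jn_j/R).
\]
So the value of $P$ is at most $(3+x_j-x_i+O(1/R))\pi n_i$.

For large $R$, a list with guarantee $\rho$ must therefore contain, for all $i<j$, a pairing with $x_j-x_i\ge\delta$. The $S$ vectors $(\lfloor x_i(P)/\delta\rfloor)_P$, with one coordinate for each member of the list, are then distinct. If the list has length $N$, it follows that $(1+1/\delta)^N\ge S$.

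\begin{theorem}\label{thm:angle}
As $n\to\infty$, we have $N_{\rm angle}(n,\rho)=O(1)$ for every fixed $\rho<3/4$, and $N_{\rm angle}(n,\rho)=\Theta(\log\log n)$ for every fixed $\rho$ with $3/4<\rho<1$. The constants depend on $\rho$.
\end{theorem}

\section{Minimizing the Sum of Ratios}\label{sec:ratio}

Here targets cannot be discarded, since one short pair can ruin a solution. We make room in another way. If a target gives up the camera nearer to $M$, its cost at most doubles, and that camera can serve a shallower target.

Round every distance down to a power of $1+\eps$. This changes the cost of any solution by a factor of at most $1+\eps$, and we use the rounded distances throughout the upper bound. For an integer $j$, \emph{band} $j$ is the interval $(\eps^{j+1},\eps^j]$. Let $x_e\ge y_e$ be the distances of the two cameras of a pair $e$. Call $e$ \emph{balanced} if $y_e\ge\eps x_e$, and say that it belongs to the band containing $x_e$.

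\paragraph{The List.}
For a set $H$ of disjoint pairs, let $P(H)$ consist of $H$ and the shift pairing of the other cameras. The list contains $P(H)$ for every set $H$ of disjoint balanced pairs that belong to at most $3+3\log_{1+\eps/2}n$ bands. We identify sets that differ only by exchanging cameras with the same side and rounded distance.

\paragraph{Length of the List.}
At most $2n$ bands contain a camera. A balanced pair of a given band has $O(\eps^{-2}\log^2(1/\eps))$ possible pairs of distances, and $H$ uses each of them between $0$ and $n$ times. So the list has length $n^{O(\eps^{-3}\log^2(1/\eps)\log n)}$.

\paragraph{Approximation Ratio.}
Fix the targets and an optimal solution. Let $\mu_j$ count its balanced pairs in band $j$, and put $X_j=\sum_{i\le j}\mu_i$. Call band $j$ \emph{heavy} if $\mu_j>\frac\eps2X_{j-3}$, and \emph{light} otherwise. A heavy band has $X_j\ge1$ and $X_j>(1+\frac\eps2)X_{j-3}$. So each residue class modulo $3$ contains at most $1+\log_{1+\eps/2}n$ heavy bands.

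Order the balanced pairs by decreasing $x_e$ and mark every $E$th one. Choose the starting position among $1,\dots,E$ so that the marked pairs carry a cost of at most $\eps\OPT$. Put $\ell_e=x_e+y_e$ if $e$ is balanced and unmarked, and $\ell_e=x_e$ otherwise. With the lengths $\ell_e$, the cost is at most $(1+2\eps)\OPT$. By Lemma~\ref{lem:sort} it suffices to find a listed pairing that, for every $b>0$, has at least $|\{e:\ell_e\ge b\}|$ pairs of length at least $b$.

Let $H$ be the set of unmarked balanced pairs in heavy bands. Let $\Phi_H(b)$ be the number of pairs of $H$ of length at least $b$, plus the number of cameras outside $H$ of distance at least $b$. We claim that
\begin{equation}\label{eq:phi}
\Phi_H(b)\ge|\{e:\ell_e\ge b\}|\qquad\text{for all }b>0.
\end{equation}
Let $b$ lie in band $j$. A pair with $\ell_e\ge b$ contributes to $\Phi_H(b)$, as a member of $H$ or through its farther camera, unless it is an unmarked balanced pair of a light band with $x_e<b\le2x_e$. Such exceptions belong to band $j$ or $j+1$, so there are at most $\lfloor\eps X_{j-2}\rfloor$ of them. On the other hand, at least $\lfloor\eps X_{j-2}\rfloor$ marked pairs belong to bands up to $j-2$. Each of these has $y_e>\eps^j\ge b$, and so contributes a second time. This proves \eqref{eq:phi}.

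There may be too few partners for the cameras counted by $\Phi_H$, so we shrink $H$. Let $\ell$ be the length of a shortest pair of $H$. If more than $n-|H|$ cameras outside $H$ have distance at least $\ell$, remove that pair from $H$, and repeat. A removal does not decrease $\Phi_H(b)$ for $b>\ell$, and it leaves $\Phi_H(b)\ge n$ for $b\le\ell$. Hence \eqref{eq:phi} persists.

When the process stops, $P(H)$ has at least $\min\{n,\Phi_H(b)\}$ pairs of length at least $b$. If $H$ is empty or $b\le\ell$, this follows from (S), because all of $H$ is counted. If $b>\ell$, it follows from (S) because at most $n-|H|$ outside cameras are counted. Since $P(H)$ is in the list, the upper bound is proved.

\paragraph{Lower Bound.}
Fix $\rho<2$. Choose $\eta>0$ and an integer $K\ge2$ with $1-\eta>\rho\,(\frac12+\frac1{K-1})$, and let $n$ be large. Put $s=\lfloor\sqrt{n/2}\rfloor$ and $r_g=n^{-2g}$. For $1\le g\le s$, \emph{group} $g$ has $s$ cameras on each side, at distance $r_g$. The other cameras, at least $s^2$ per side, are \emph{spare} and have distance $r_{s+1}$. Let $\cost_m(P)$ be the sum of the reciprocal lengths of the $m$ longest pairs of $P$.

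Put $\Lambda=\lfloor\log_K(s/2)\rfloor$. For a choice of groups $g_1<\dots<g_\Lambda$, define
\[
m_l=2s(g_l-1)+K^l\le n,\qquad c_l=r_{g_l}/K^l\qquad(1\le l\le\Lambda).
\]
Let the $k$th deepest target have depth $\sum_{l:\,m_l\ge k}c_l$. By Lemma~\ref{lem:sort}, a pairing $P$ then costs $\sum_lc_l\cost_{m_l}(P)$.

To bound the optimum, form $K^l$ pairs within group $g_l$ for each $l$, and give every other camera of a group a spare partner. Fix $l$, and put $Y=\sum_{l'<l}K^{l'}\le K^l/(K-1)$. The groups before $g_l$ occupy $2s(g_l-1)-Y$ pairs, each of length at least $n^2r_{g_l}$. Group $g_l$ provides $K^l$ pairs of length $2r_{g_l}$, and $2(s-K^l)\ge Y$ more of length at least $r_{g_l}$. Summing over $l$,
\[
\OPT\le\Lambda\Bigl(\frac1n+\frac12+\frac1{K-1}\Bigr).
\]

Now let $P$ be any pairing, and let $Z_g$ count its pairs with both cameras in groups $1,\dots,g$. Call $g$ a \emph{jump} of $P$ if $Z_g>3Z_{g-1}$. There are at most $J=1+\log_3n$ jumps.

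Suppose $g=g_l$ is not a jump. Exactly $2s(g-1)-Z_{g-1}$ pairs contain a camera of an earlier group. So at least $K^l+Z_{g-1}$ of the $m_l$ longest pairs contain none. At most $Z_g-Z_{g-1}\le2Z_{g-1}$ of these lie within group $g$ and have length $2r_g$. The rest have length at most $(1+n^{-2})r_g$. Therefore
\[
c_l\cost_{m_l}(P)\ge\frac{K^l+Z_{g-1}-\frac12\cdot2Z_{g-1}}{(1+n^{-2})K^l}=\frac1{1+n^{-2}}.
\]
By the choice of $\eta$ and $K$, the pairing $P$ can cost at most $\rho\,\OPT$ only if at least $j=\lceil\eta\Lambda\rceil$ of the chosen groups are jumps. For a uniformly random choice of $\Lambda$ groups, this has probability at most $(J\Lambda/s)^j=n^{-\Omega(\log n)}$. A list that serves every choice must have $n^{\Omega(\log n)}$ members.

\begin{theorem}\label{thm:ratio}
As $n\to\infty$, we have $N_{\rm ratio}(n,\rho)=n^{\Theta(\log n)}$ for every fixed $\rho$ with $1<\rho<2$. The constants depend on $\rho$.
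\end{theorem}

\appendix
\section{Proof of Lemma \ref{lem:buckets}}

We describe the left side, and treat the right side in the same way. Give the regular cameras the \emph{indices} $1,2,\dots$, so that $u_1<u_2<\cdots$. \emph{Level} $k$ consists of the indices in $[2^k,2^{k+1})$.

\paragraph{The buckets.}
Cover the range $[-L,L]$ of $\xi$ by $G=O(L^2/\eps)$ consecutive half-open cells of length $\gamma=\eps/L$. Let $d_k$ be the number of cells from that of the first camera of level $k$ to that of its last, inclusive. Then $\sum_k(d_k-1)\le G$.

We group the levels into \emph{runs}. The levels with $d_k=1$ that lie in one cell are consecutive. They form one run, which is also one bucket. A level with $d_k\ge2$ is a run by itself. Cut it into $O(\sqrt{d_k})$ buckets of consecutive cameras, each with at most $\lceil2^k/\sqrt{d_k}\rceil$ cameras and with $\xi$-width at most $\gamma\sqrt{d_k}$. This is done by making the cuts for the two conditions separately. All widths are at most $\gamma\sqrt G=O(\sqrt\eps)\le1$. If $\beta(I)$ is the number of buckets in a run $I$, then
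\begin{equation}\label{eq:beta}
\sum_I\beta(I)^2=O(G).
\end{equation}
In particular there are $O(G)$ buckets.

Put $\Lambda=\eps^{-5}$ and $\Delta=\lceil\log_2\Lambda\rceil=O(L)$. Call a left run and a right run \emph{adjacent} if they contain levels that differ by at most $\Delta$. Let $\mathcal A$ consist of all pairs of buckets from adjacent runs.

To count $\mathcal A$, we charge each adjacent pair of runs to one of the two. If either has several buckets, charge one with the most. That run is a single level, so it is adjacent to at most $2\Delta+1$ runs. Otherwise charge a run whose first level is the larger, breaking ties arbitrarily. The other run contains a level within $\Delta$ of this first level, so there are again at most $2\Delta+1$ possibilities. Each charge to $I$ accounts for at most $\beta(I)^2$ pairs of buckets. By \eqref{eq:beta}, $|\mathcal A|=O(\Delta G)=O(L^3/\eps)$.

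\paragraph{Slopes in an optimal solution.}
Let $t_i$ be the target that uses the camera of index $i$, and put
\[
A_i=a_{t_i}(u_i),\qquad s_i=f_{t_i}(u_i),\qquad h_i=u_i(1-u_i).
\]
For $i<j$, exchanging the left cameras of $t_i$ and $t_j$ cannot improve the solution. Since each $f_t$ decreases,
\[
s_i(u_j-u_i)\ge\int_{u_i}^{u_j}f_{t_i}\ge\int_{u_i}^{u_j}f_{t_j}\ge s_j(u_j-u_i).
\]
Thus $s_i\ge s_j$, and $A_i\ge s_j(u_j-u_i)(1-u_j)$. By \eqref{eq:ab} we also have $A_i\ge s_ih_i\ge s_ju_i(1-u_j)$. Adding the two bounds, and using \eqref{eq:ab} directly when $i=j$, gives
\begin{equation}\label{eq:slope}
s_jh_j\le2A_i\qquad(i\le j).
\end{equation}

\paragraph{Part (a).}
Let $t$ have regular cameras with left index $i$ and right index $j$, whose buckets do not form a pair in $\mathcal A$. Their levels differ by more than $\Delta$, so by symmetry we may assume $i\ge\Lambda j$. We have $\theta_t\le2m_t/\eps^2$ by \eqref{eq:ab}, and $s_ih_i\ge m_t\eps^2/2$. So \eqref{eq:slope} gives $\theta_t\le8A_{i'}/\eps^4$ for every $i'\le i$. Average this over $\Lambda(j-1)<i'\le\Lambda j$. These ranges are disjoint for different $j$, so the targets with $i\ge\Lambda j$ have total angle at most $8\,\OPT/(\eps^4\Lambda)=8\eps\OPT$.

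\paragraph{Part (b).}
In a bucket that lies in one cell, each half loses at most a $\gamma$ fraction of its value. It remains to consider a level $k$ with $d_k\ge2$. Necessarily $k\ge1$. Let $B$ be one of its buckets, with indices $i_0,\dots,i_1$, and suppose the permutation moves $t_i$ to the camera $u_i'$.

Each $a_t$ is convex, so $t_i$ loses at most $s_i(u_i'-u_i)$. Since $\sum_{i\in B}(u_i'-u_i)=0$, the loss in $B$ is at most
\[
\sum_{i\in B}(s_i-s_{i_1})(u_i'-u_i)\le(|B|-1)(s_{i_0}-s_{i_1})(u_{i_1}-u_{i_0}).
\]
Here $|B|-1\le2^k/\sqrt{d_k}$. Also $u_{i_1}-u_{i_0}\le e\gamma\sqrt{d_k}\,h_i$ for every $i\in B$, because $du=u(1-u)\,d\xi$ and $u(1-u)$ varies by a factor of at most $e$ over the bucket. So the loss in the whole level is at most
\[
e\gamma2^k\sum_i(s_i-s_{i+1})h_i,
\]
where the sum is over consecutive indices $i,i+1$ of the level. The Lipschitz property gives $1-h_i/h_{i+1}\le\ln(h_{i+1}/h_i)\le\xi_{i+1}-\xi_i$, and hence
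\[
(s_i-s_{i+1})h_i\le(s_ih_i-s_{i+1}h_{i+1})+s_{i+1}h_{i+1}(\xi_{i+1}-\xi_i).
\]
The sum is therefore at most $(1+2L)\max_js_jh_j$, with the maximum taken over level $k$. By \eqref{eq:slope}, this maximum is at most twice the average of $A_i$ over the $2^{k-1}$ indices of level $k-1$. The loss in level $k$ is thus at most
\[
4e\gamma(1+2L)\sum_{i\text{ in level }k-1}A_i=O(\eps)\sum_{i\text{ in level }k-1}A_i.
\]
Summing over $k$ proves (b). \qed

\end{document}
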